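# UNIVERSAL ESTIMATION OF CONTINUOUS COMPENSATORS FOR PROCESSES WITH STATIONARY INCREMENTS

Claude

*Autonomous unpublished manuscript*

Let $Y$ be a semimartingale with stationary increments, jumps bounded by one, and unknown law. We construct a single on-line scheme which recovers the compensator of $Y$ from one path whenever that compensator is continuous: almost surely, the uniform error in its increments over $[j,j+1]$ tends to zero along a set of integers $j$ of density one. No moment, mixing, Markov or ergodicity assumption is made, and the compensator may be singular. If it has a density (a drift or an intensity), the same holds in total variation. If moreover the positive or the negative part of the density is integrable, a second scheme converges almost surely to its present value as more of the past is observed. Counterexamples show that continuity cannot be dropped, that the first moment cannot be lowered, and that almost sure backward estimation of the compensator itself is impossible in general.

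Keywords: nonparametric estimation, stationary processes, Doob–Meyer decomposition, stochastic intensity, nonlinear filtering

Classification: 60G10, 60G25, 60G55, 62G05

## 1. INTRODUCTION

Cover [6] asked whether the conditional expectations of a stationary ergodic time series can be learned from one realization, with no knowledge of the law. The question has two forms. The backward problem asks for estimators such that, for every such process,

$$\lim_{n\to\infty}\hat E_{-n}(X_{-n},\dots,X_0)=E(X_1\mid \dots,X_{-1},X_0)\quad\text{almost surely.}\tag{1}$$

Ornstein [20] solved it for finite alphabets. A simpler scheme is due to Morvai, Yakowitz and Györfi [18], and Algoet [2] treated all integrable processes.

In the forward problem the target moves as the data accumulate. The errors cannot be made to tend to zero (Bailey [3], Ryabko [21]), but one can achieve

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\bigl|\hat E_n(X_0,\dots,X_n)-E(X_{n+1}\mid X_0,\dots,X_n)\bigr|=0\quad\text{almost surely.}\tag{2}$$

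Morvai and Weiss [16] obtained (2) for processes in $L\log L$ and showed that integrability is not enough.

In continuous time, Scarpellini [22] studied the backward problem for bounded processes. Morvai and Weiss [17] then estimated $E(X_{t+\beta}\mid X_s:s\le t)$ for any fixed horizon $\beta>0$, backward for integrable processes and forward for processes in $L\log L$.

Continuous time has no smallest step, and the role of the one-step predictions passes to the compensator $A$ in the Doob–Meyer decomposition

$$Y_t=M_t+A_t\tag{3}$$

of a process into a local martingale and a predictable process of finite variation. Often

$$A_t=\int_0^t b_s\,ds.\tag{4}$$

Then $b$ is the intensity of a point process, the drift of an Itô process, or the optimal filter for a signal in white noise. Continuous time models are usually specified through these quantities. (If $Y$ counts the floods of a river, $b_t$ is the risk of a flood at this instant, given everything seen so far.) For reflected diffusions, and for renewal processes with a singular lifetime distribution, there is a compensator but no density.

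In this paper we take up Cover's problems for $A$ and $b$, when $Y$ has stationary increments and bounded jumps. One could apply [17] to $(Y_t-Y_{t-\beta})/\beta$, but no rate of convergence is available to say how fast $\beta$ may shrink. The answers turn out to differ from those for a fixed horizon.

* The forward problem is solvable for every continuous compensator, with no moment assumption if the errors are truncated at one (Theorem 2.1). It is not solvable if the compensator is allowed to jump (Theorem 2.3).
* The backward problem for $b$ is solvable when $b^+$ or $b^-$ is integrable, and hence for every stationary point process with an intensity (Theorem 2.2). No moment of lower order suffices for general drifts (Theorem 2.4).
* The almost sure backward problem for the increments of $A$ is not solvable, even for point processes with an integrable intensity observed together with side information (Theorem 2.5).

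The estimators of intensities and drifts that we know of rely on a model. Examples are a parametric family (Ogata [19]), a multiplicative intensity (Aalen [1]) and an ergodic Markov diffusion (Kutoyants [14]; see [7] for the related portfolio problem). The recent paper [15] considers identification of the drift from marginal laws. We know of no earlier scheme that is consistent on the classes treated here.

Our forward scheme uses the defensive forecasting rule of Vovk, Takemura and Shafer [24] (see also [13, 23]). That rule guarantees only that countably many prescribed bets against the forecasts make no profit. The main work is to choose the bets and to deduce that the forecasts add up to $A$, although $A$ may be singular and non-integrable. Our backward scheme develops the pattern matching of [18, 17].

Section 2 describes the schemes and states the results. Section 3 contains the proofs, and three auxiliary facts are placed in the appendix.

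## 2. RESULTS

Let $\Omega$ be the space of right continuous paths $\omega:\mathbb R\to\mathbb R^d$ with left limits and $\omega(0)=0$. Put $Z_t(\omega)=\omega(t)$ and $(T_t\omega)(s)=\omega(t+s)-\omega(t)$. A law $P$ is *stationary* if every $T_t$ preserves it. Let
$$\mathcal B_t=\sigma(Z_v-Z_u:u<v\le t),$$
and let $(\mathcal F_t)$ be the usual augmentation of this filtration.

Write $Y$ for the first coordinate of $Z$. The other coordinates, if any, carry side information and need not be semimartingales. For example, a measurable stationary process $X$ is observed by making $\int_0^t\arctan X_s\,ds$ a coordinate.

We consider stationary laws under which $(Y_t)_{t\ge0}$ is an $(\mathcal F_t)$-semimartingale with jumps of size at most one. The decomposition (3), with $M_0=A_0=0$, then exists and is unique; see [12] for the standard facts on semimartingales used below. By uniqueness, $A_{s+t}-A_s=A_t\circ T_s$ almost surely. This formula also defines the increments of $A$ at negative times.

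Let $\mathcal S_c$ be the class of these laws for which $A$ is continuous. It contains those for which $Y$ is continuous, or merely quasi-left-continuous. Let $\mathcal S_{ac}$ be the class for which $A$ is absolutely continuous. For $P\in\mathcal S_{ac}$, formula (4) holds with $b_s=b\circ T_s$ for a $\mathcal B_0$-measurable variable $b$ (Proposition 4.1).

**The forward scheme.** Let $\mathcal A_t$ be the countable algebra generated by the events $\{Z^i_v-Z^i_u\le x\}$, where $Z^i$ is a coordinate of $Z$, the numbers $u,v,x$ are rational, and $u<v\le t$.

A *template* is a process $g(t)$, $0\le t\le1$, with $g(0)=0$ and the following form. For some integer $m$ it is linear on each interval $[(i-1)/m,i/m]$, and $g(i/m)$ is a rational valued simple function over $\mathcal A_{(i-1)/m}$. There are countably many templates. Each has a nonrandom Lipschitz constant, and $g(t)$ depends only on the increments of $Z$ in $[-r,t]$ for some constant $r=r(g)$.

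For $j=0,1,\dots$ divide the *block* $(j,j+1]$ into $q=q_j=\lceil\sqrt{j+1}\,\rceil$ equal *cells*, open on the left. We usually omit the index $j$. Let $y_l$ be the increment of $Y$ over the $l$th cell, and let $\bar y_l$ be the point of $[-2,2]$ nearest to $y_l$. At the start of that cell we shall issue a forecast $p_l\in[-2,2]$. Put
$$s_l=p_1+\dots+p_l,\qquad g_l=g((l-1)/q)\circ T_j,\qquad \psi(x)=\max(-1,\min(x,1)).$$

The *basic tests* are the following rules for choosing a stake in each cell:

$$H_l=c\,\psi\bigl((g_l-qp_l)/\eta\bigr),\tag{5}$$

$$H_l=\psi(g_l-s_l)\,I\{|g_i-s_i|\le\eta\text{ for all }1\le i<l\},\tag{6}$$

$$H_l=\psi(qp_l)\,I\{|p_1|+\dots+|p_{l-1}|>R\}.\tag{7}$$

Here $g$ is a template, $c,\eta\in(0,1]$ are rational and $R$ is a positive integer. In the finitely many blocks with $j<r(g)$, the stakes (5) and (6) are set to zero. The gain of a test in the first $i$ cells of a block is

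$$G_i=\sum_{l\le i}H_l(\bar y_l-p_l).\tag{8}$$

For each basic test and each positive integer $K$ we also use the *stopped test*
$$H_l\,I\{|G_i|\le K\text{ for all }i<l\}.$$

Enumerate all basic and stopped tests as $H^{(1)},H^{(2)},\dots$. At the start of a cell, the stake of $H^{(i)}$ is a known continuous function $H^{(i)}(p)\in[-1,1]$ of the forecast $p$ about to be made. Let $w_i$ be the total gain of $H^{(i)}$ since time zero, and put

$$S(p)=\sum_{i\ge1}2^{-i}w_iH^{(i)}(p).\tag{9}$$

This function is continuous, because the $w_i$ are bounded by four times the number of earlier cells. Choose as the forecast the smallest zero of $S$ in $[-2,2]$. If there is no zero, choose $2$ when $S$ is positive and $-2$ when $S$ is negative.

Finally put $\hat b_t=qp_l$ on the $l$th cell, and $\hat A_t=\int_0^t\hat b_s\,ds$. Both are measurable functions of the path on $[0,t]$. The errors in block $j$ are
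$$e_j=\sup_{0\le t\le1}\bigl|(\hat A_{j+t}-\hat A_j)-(A_{j+t}-A_j)\bigr|,\qquad v_j=\int_j^{j+1}|\hat b_s-b_s|\,ds,$$
the latter being defined for $P\in\mathcal S_{ac}$.

**The backward scheme.** We first work on $(0,1)\times\Omega$, with the map $\Theta(u,\omega)=(u,T_1\omega)$, and estimate $b_u$. Let $[x]_k=2^{-k}\lfloor2^kx\rfloor$, taken coordinatewise for vectors. Put
$$u_k=[u]_k,\qquad \rho_k=\min\bigl(u_k+2^{-k},\ \inf\{t>u_k:|Y_t-Y_{u_k}|>1\}\bigr),\qquad z_k=2^k(Y_{\rho_k}-Y_{u_k}).$$

We define countably valued patterns $\pi_k$ and estimates $\xi_k$ recursively, starting from $\pi_0=\xi_0=0$. The pattern $\pi_k$ lists
$$\pi_{k-1},\quad \xi_{k-1},\quad u_k,\quad \Bigl\lceil\sup_{0\le s\le u_k}|Y_s|\Bigr\rceil,\quad\text{and}\quad [Z_s]_k\ \text{ for } s\in2^{-k}\mathbb Z\cap[-k,u_k].$$
Let $\tau_{k,1}<\tau_{k,2}<\cdots$ be the positive integers $\tau$ with $\pi_k\circ\Theta^{-\tau}=\pi_k$, and put

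$$\xi_k=\Bigl[\,8^{-k}\sum_{i=1}^{8^k}z_k\circ\Theta^{-\tau_{k,i}}\Bigr]_k.\tag{10}$$

By Poincaré recurrence, these quantities are defined almost everywhere for every stationary law. The length of past needed to compute $\xi_k$ is
$$\lambda_k=\max_{0\le\tau\le\tau_{k,8^k}}\bigl(\tau+\max(k,\lambda_{k-1}\circ\Theta^{-\tau})\bigr),\qquad\lambda_0=0,$$
with $\lambda_k=\infty$ where the recursion breaks down. By induction, $u_k$ and the path on $[-t,u_k]$ determine whether $\lambda_k\le t$, and in that case they determine $\xi_k$.

Let $R_t(u,\omega)$ be the lower median of those $\xi_k$, $k\ge1$, for which $\lambda_k\le t$, or zero if there are none. Our estimate $\tilde b_{-t}(\omega)$ is the lower median, under Lebesgue measure on $(0,1)$, of the function
$$u\mapsto R_{t-1}(u,T_{-u}\omega).$$
It is a measurable function of the path on $[-t,0]$ and involves no randomization.

**Theorem 2.1.** Let $P\in\mathcal S_c$.

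(a) Almost surely, $\frac1n\sum_{j<n}\min(e_j,1)\to0$.

(b) If $P\in\mathcal S_{ac}$, then almost surely $\frac1n\sum_{j<n}\min(v_j,1)\to0$.

(c) Suppose that the total variation of $A$ on $[0,1]$ and the quadratic variation $[Y]_1$ are integrable. Then $\frac1n\sum_{j<n}e_j\to0$ almost surely. If in addition $P\in\mathcal S_{ac}$, then almost surely

$$\lim_{t\to\infty}\frac1t\int_0^t|\hat b_s-b_s|\,ds=0\qquad\text{and}\qquad\lim_{t\to\infty}\frac1t\int_0^t|\hat b_s-b^*_s|\,ds=0,\tag{11}$$

where $b_s^*$ is the predictable version of $E(b_s\mid Z_r:0\le r\le s)$.

**Theorem 2.2.** Let $P\in\mathcal S_{ac}$, and suppose that $E(b^+)<\infty$ or $E(b^-)<\infty$. Then $\lim_{t\to\infty}\tilde b_{-t}=b$ almost surely.

The next three theorems concern arbitrary measurable real valued estimators.

**Theorem 2.3.** Let $d=1$. There are no functions $\Phi_j$ of the path on $[0,j+1]$ such that
$$\frac1n\sum_{j<n}\min\bigl(|\Phi_j-(A_{j+1}-A_j)|,1\bigr)\to0\quad\text{in probability}$$
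whenever $Y$ counts the points of a stationary ergodic point process with gaps in $[1/4,3/4]$.

**Theorem 2.4.** Let $d=2$, and let $\phi\ge0$ be nondecreasing on $[0,\infty)$ with $\phi(x)/x\to0$ as $x\to\infty$. Consider the ergodic laws in $\mathcal S_{ac}$ under which $M$ is a Brownian motion. Let $\Phi_n$ be functions of the path on $[-n,0]$ which converge to $b$ in probability for all such laws with bounded $b$. Then for one such law with $E\phi(|b|)<\infty$ we have $\limsup_n|\Phi_n|=\infty$ almost surely.

**Theorem 2.5.** Let $d=2$. Consider the ergodic laws in $\mathcal S_{ac}$ under which $Y$ is a counting process and $E(b)<\infty$. Let $\Phi_n$ be functions of the path on $[-n,0]$ which converge to $A_0-A_{-2}$ in probability for all such laws. Then for one such law $\limsup_n\Phi_n=\infty$ almost surely.

Note that Theorem 2.2 applies to every stationary simple point process with a stochastic intensity, since $b\ge0$. If the mean number of points per unit time is finite, (11) holds as well. Theorem 2.1(a) also covers singular continuous compensators, such as local times.

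Note that the theorems give a universal nonlinear filter. Let $dY=h_t\,dt+dW$, where $h$ is any measurable stationary signal with $E|h_0|<\infty$, independent of the Brownian motion $W$, and suppose that only $Y$ is observed. Then
$$b=E(h_0\mid Y_s:s\le0),\qquad b_t^*=E(h_t\mid Y_s:0\le s\le t).$$
Both Theorem 2.2 and (11) apply. In contrast with (2), no logarithmic moment is needed.

Note finally that the bound on the jumps is the usual truncation in the definition of semimartingale characteristics. Let $X$ be any quasi-left-continuous semimartingale with stationary increments, and take $Z=(Y,X)$. If $Y$ is $X$ with its jumps larger than one in modulus removed, Theorem 2.1(a) estimates the first characteristic. If $Y$ is the sum of $f(\Delta X_s)$, where $0\le f\le1$ vanishes near zero, it estimates the integral of $f$ against the third. The second characteristic can be read from the path.

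## 3. PROOFS OF THE THEOREMS

We use two standard facts about an increasing sequence of $\sigma$-fields $\mathcal G_k$.

**(A)** If $X_k$ is $\mathcal G_{k+1}$-measurable and $\sup_kE(X_k^2)<\infty$, then $\frac1n\sum_{k<n}(X_k-E(X_k\mid\mathcal G_k))\to0$ almost surely [11, Theorem 2.18].

**(B)** If $X_k\to X$ almost surely and $E\sup_k|X_k|<\infty$, then $E(X_k\mid\mathcal G_k)\to E(X\mid\mathcal G_\infty)$ almost surely [5, Theorem 2].

### Proof of Theorem 2.1

We begin with the argument of [24, 23]. The choice of the forecast gives $S(p)(\bar y-p)\le0$ for every $\bar y\in[-2,2]$. By (9), the sum $\sum_i2^{-i}w_i^2$ therefore grows by at most $16$ in each cell. There are at most $2n^{3/2}$ cells before time $n$, so each $w_i$ is then $O(n^{3/4})$. Thus, for every test and every path,

$$\frac1n\sum_{j<n}\ \sum_{l\le q_j}H_l(\bar y_l-p_l)\to0.\tag{12}$$

For a sequence of events $B_j$, one for each block, put
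$$D(B_j)=E\Bigl(\limsup_{n\to\infty}\frac1n\sum_{j<n}I_{B_j}\Bigr).$$
The function $D$ is monotone and subadditive, and it ignores finitely many blocks. The ergodic theorem gives $D(T_j^{-1}B)=P(B)$, whether or not $P$ is ergodic. For (a) and (b) it suffices to prove $D(e_j>x)=0$ and $D(v_j>x)=0$, respectively, for every $x>0$.

Call a block *calm* if, over the closure of each cell, $Y$ oscillates by at most $2$ and $A$ by at most $1$. As $h\downarrow0$, the largest oscillation over subintervals of $[0,1]$ of length $h$ tends to $0$ for $A$, and to a limit at most $1$ for $Y$. Since $q_j\to\infty$, it follows that $D(\text{not calm})=0$.

Let $a_l$ be the increment of $A$ over the $l$th cell. For a test $H$ put
$$\Gamma_i=\sum_{l\le i}H_l(a_l-p_l).$$
These quantities are not observable and need not be integrable. The following lemma controls them nevertheless.

**Lemma 3.1.** For every $\varepsilon\in(0,1)$ there is $\delta\in(0,\varepsilon)$ such that, for every basic test,

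$$D\bigl(\min_i\Gamma_i<-\delta\bigr)\le\delta\quad\Longrightarrow\quad D(\Gamma_q>\varepsilon)\le\varepsilon.\tag{13}$$

*Proof.* Regard $H$ as a predictable step process. In block $j$ let
$$N_t=\int_j^{j+t}H\,dM\quad(0\le t\le1),\qquad N^*=\sup_t|N_t|.$$
Since $A$ is continuous, the jumps of $M$ and $N$ have size at most one.

Stop $N$ when $[M]_{j+t}-[M]_j$ first exceeds $L$. By Doob's inequality, the stopped process exceeds $K/2$ in modulus with conditional probability at most $4(L+1)/K^2$, given $\mathcal F_j$. Hence (A) gives
$$D(N^*>K/2)\le P([M]_1>L)+4(L+1)/K^2.$$
Choose $L$, and then an integer $K\ge4$, so that the right side is at most $\varepsilon/2$. This choice does not depend on the test.

Let $\sigma$ be the first $i$ with $|G_i|>K$, or $q$ if there is none. Let
$$\tau=\min\bigl(\sigma/q,\ \inf\{t:|N_t|>3K\}\bigr),\qquad X=G_\sigma-N_\tau.$$
The variable $G_\sigma$ is the gain of a stopped test in the block, and $|G_\sigma|\le K+4\le2K$. The process $N$ stopped at $\tau$ is bounded by $4K$, so $E(N_\tau\mid\mathcal F_j)=0$. By (12) and (A), the averages of $X$ over the blocks tend to zero almost surely. Also $X\ge-6K$ in every block.

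Call a block *good* if it is calm and $\min_i\Gamma_i\ge-\delta$. In a good block $G_i=\Gamma_i+N_{i/q}$, and $N$ moves by at most $3$ within a cell. For $i<\sigma$ we get $N_{i/q}\le K+1$, so $N\le K+4<3K$ on $[0,\sigma/q]$. If $\tau<\sigma/q$, then necessarily $N_\tau\le-3K$ and $X\ge K$. Otherwise $X=\Gamma_\sigma$. In both cases $X\ge-\delta$.

Let $B_j$ be the event that the block is good, $N^*\le K/2$ and $\Gamma_q>\varepsilon$. On $B_j$ we have $X=\Gamma_\sigma$. If $\sigma=q$, this exceeds $\varepsilon$. If $\sigma<q$, then $|\Gamma_\sigma|>K/2\ge2$, and since $\Gamma_\sigma\ge-\delta$ it again exceeds $\varepsilon$. Altogether,
$$X\ge\varepsilon I_{B_j}-\delta-6K\,I\{\text{not good}\}.$$
Under the hypothesis in (13), averaging yields $\varepsilon D(B_j)\le(6K+1)\delta$. Therefore
$$D(\Gamma_q>\varepsilon)\le(6K+1)\delta/\varepsilon+\delta+\varepsilon/2,$$
which is at most $\varepsilon$ when $\delta$ is small. □

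*Part (b).* The test (5) expresses the principle that two calibrated forecasters must agree (cf. Dawid [8]). Put $\chi=\sum_l|a_l-g_l/q|$. Since $x\psi(x/\eta)\ge(|x|-\eta)^+$, this test satisfies

$$\min_i\Gamma_i\ge-c\chi,\qquad \Gamma_q\ge c\Bigl(\sum_l|g_l/q-p_l|-\eta-\chi\Bigr).\tag{14}$$

These inequalities hold for every $P\in\mathcal S_c$.

Now let $P\in\mathcal S_{ac}$. Fix a rational $\varepsilon\in(0,1)$ and take $\delta$ from the lemma. By Proposition 4.2 there is a template $g$ with
$$P\Bigl(\int_0^1|b_t-g(t)|\,dt>\delta/2\Bigr)\le\delta.$$
Let $\chi'$ be the sum over the cells of $\int|b_t-g_l|\,dt$. Then $\chi\le\chi'$, and $D(\chi'>\delta)\le\delta$ because $g$ is Lipschitz and $q_j\to\infty$.

Take $c=1$ and $\eta=\varepsilon$. By (14) the lemma applies, and $v_j\le\Gamma_q+\varepsilon+2\chi'$. Hence $D(v_j>4\varepsilon)\le2\varepsilon$. Letting $\varepsilon\to0$ proves (b).

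*The variation of the estimate.* Return to a general $P\in\mathcal S_c$. Let $V$ be the total variation of $A$ in the block, and let $\hat V=\sum_l|p_l|$. We claim that

$$\lim_{R\to\infty}D(V+\hat V>R)=0.\tag{15}$$

We bet on the signs of the forecasts, much as in the proof of the Bichteler–Dellacherie theorem in [4]. With $g=0$ and $\eta=1$, (14) gives
$$\min_i\Gamma_i\ge-cV,\qquad \Gamma_q\ge c(\hat V-1-V).$$
Given $\varepsilon$ and its $\delta$, choose $c$ with $P(cV>\delta)\le\delta$. The lemma yields $D(V+\hat V>1+3/c)\le2\varepsilon$, which proves (15).

*Part (a).* We use the test (6). Put
$$U_i=\sum_{l\le i}(a_l-p_l),\qquad\gamma=\max_l|g_l-(a_1+\dots+a_l)|,\qquad\Psi(x)=\int_0^x\psi(y)\,dy.$$
Then $|(g_l-s_l)-U_l|\le\gamma$. The function $\Psi$ is nonnegative and convex, and convexity gives
$$\psi(U_l)(U_l-U_{l-1})\ge\Psi(U_l)-\Psi(U_{l-1}).$$
This is why the stake (6) includes the current forecast: the inequality has no second order error term, however large $p_l$ may be.

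Let $\rho$ be the first $i$ with $|g_i-s_i|>\eta$, or $q$ if there is none. Summing, and using that $\psi$ is $1$-Lipschitz, we get

$$\Gamma_i\ge\Psi(U_{\min(i,\rho)})-\gamma\,(V+\hat V).\tag{16}$$

Fix $\eta$, put $\varepsilon=\eta^2/16$, and take $\delta$ from the lemma. By (15), choose $R\ge1$ with $D(V+\hat V>R)\le\delta/2$. Since $A$ is continuous, Proposition 4.2 provides a template with
$$P\bigl(\sup_t|g(t)-A_t|>\delta/(2R)\bigr)\le\delta/2.$$
As $g$ is Lipschitz, $D(\gamma>\delta/R)\le\delta/2$. Thus, apart from exceptional blocks with $D$-value at most $\delta$,
$$\gamma(V+\hat V)\le\delta\quad\text{and}\quad\gamma\le\delta<\eta/2.$$
By (16) the hypothesis in (13) holds.

Suppose that a block is not exceptional and $\max_i|U_i|>2\eta$. Then $|g_\rho-s_\rho|>\eta$, so $|U_\rho|\ge\eta/2$. Now (16) gives $\Gamma_q\ge\eta^2/8-\delta>\varepsilon$. Consequently
$$D\bigl(\max_i|U_i|>2\eta\bigr)\le\varepsilon+\delta\le\eta.$$

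Finally, $\hat A$ is linear on cells. So $e_j$ exceeds $\max_i|U_i|$ by at most the largest oscillation of $A$ over a cell. For each $x>0$, the blocks where that oscillation exceeds $x$ have $D$-value zero. Letting $\eta\to0$ proves (a).

*Part (c).* Now $[M]=[Y]$ is integrable, so $M$ is a square integrable martingale on bounded intervals. Consider the test (7). Since $p\,\psi(qp)\ge(|p|-1/q)^+$ and $|p_l|\le2$,
$$\sum_lH_lp_l\ge(\hat V-R-3)^+.$$
The stakes vanish unless $\hat V>R$. Hence Proposition 4.3 gives
$$\sum_lH_l\bar y_l\le N_1+Q\,I\{\hat V>R\},\qquad Q=2V+2\nu\circ T_j,$$
where $N_1=\int_j^{j+1}H\,dM$ and $Q$ is a stationary integrable sequence. The averages of $N_1$ tend to zero by (A). By (12), for every $C>0$,
$$E\Bigl(\limsup_n\frac1n\sum_{j<n}(\hat V-R-3)^+\Bigr)\le C\,D(\hat V>R)+E(Q-C)^+.$$
By (15), the left side therefore tends to zero as $R\to\infty$.

Since $e_j\le V+\hat V$,
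$$e_j\le\min(e_j,2C)+(V-C)^++(\hat V-C)^+.$$
Apply (a) to the first term, the ergodic theorem to the second, and the preceding estimate to the third. Letting $C\to\infty$ shows that the averages of $e_j$ tend to zero. The same argument with (b) treats $v_j$ and gives the first limit in (11).

For the second limit, $M^*=Y-\int b^*_s\,ds$ is a martingale in the filtration of the observations made since time zero, and $[M^*]=[Y]$. The process $H=\operatorname{sign}(b^*-\hat b)$ is predictable in that filtration. The integral $\int H\,dY$ is the same in both filtrations, so
$$\int_0^n|b^*_s-\hat b_s|\,ds=\int_0^nH_s(b_s-\hat b_s)\,ds+\int_0^nH\,dM-\int_0^nH\,dM^*.$$
The first term on the right is $o(n)$ by the first limit in (11). The other two are $o(n)$ by (A). The proof of Theorem 2.1 is complete. □

### Proof of Theorem 2.2

Give $(0,1)\times\Omega$ the measure $du\times P$, which $\Theta$ preserves. Expectations in this proof refer to that measure. Put $\bar b(u,\omega)=b(T_u\omega)$ and $\mathcal H_k=\sigma(\pi_k)$.

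The $\mathcal H_k$ increase, and $\xi_k$ is $\mathcal H_{k+1}$-measurable. For each dyadic $s\ge0$, the path is almost surely continuous at $u-s$, and then $[Z_{u_k-s}]_k\to Z_{u-s}$. Hence $\bar b$ is $\mathcal H_\infty$-measurable up to null sets.

Let $\mathcal K_k$ be generated by the sets $\{u:u_k=v\}\times B$ with $B\in\mathcal F_v$. It contains $\mathcal H_k$. Put $f_k=\bar b\,I\{u\le\rho_k\}$. Given $u_k$, the variable $u$ is uniform on an interval of length $2^{-k}$. Proposition 4.1 therefore shows that $f_k$ is integrable and that

$$d_k:=E(z_k\mid\mathcal K_k)=E(f_k\mid\mathcal K_k).\tag{17}$$

We claim that, for every rational $x$,

$$E(|f_k-x|\mid\mathcal H_k)\to|\bar b-x|\quad\text{almost surely.}\tag{18}$$

Continuity of the path at $u$ gives $f_k\to\bar b$ almost surely. For a positive integer $r$, the events $F_k=\{\sup_{0\le s\le u_k}|Y_s|\le r\}$ belong to $\mathcal H_k$ and decrease with $k$. Moreover,
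$$|f_k|\,I_{F_k}\le|\bar b|\,I\{|Y_s|\le r+1\text{ for all }s\in[0,u)\}.$$
The right side is integrable, by Proposition 4.1 applied to the exit time of $Y$ from $[-r-1,r+1]$, capped at $1$. Applying (B) to $|f_k-x|I_{F_k}$ proves (18) on $\bigcap_kF_k$. Letting $r\to\infty$ proves the claim.

Let $\Theta_k$ act on each atom of $\pi_k$ as the first return map of $\Theta$ to that atom. Up to null sets it is invertible and measure preserving, it preserves each atom, and $\Theta_k^{-i}=\Theta^{-\tau_{k,i}}$.

Put $m_k=z_k-d_k$. For $i\ge1$ the variable $m_k\circ\Theta_k^{-i}$ is $\mathcal K_k$-measurable, and so it is orthogonal to $m_k$. By invariance, the variables $m_k\circ\Theta_k^{-i}$ are pairwise orthogonal. Since $|z_k|\le2^{k+1}$, their average
$$\zeta_k=8^{-k}\sum_{i=1}^{8^k}m_k\circ\Theta_k^{-i}$$
satisfies $E(\zeta_k^2)\le4\cdot2^{-k}$. Thus $\sum_kE|\zeta_k|<\infty$, and $E(|\zeta_k|\mid\mathcal H_k)\to0$ almost surely.

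Given $\mathcal H_k$, each $d_k\circ\Theta_k^{-i}$ has the same law as $d_k$. So (10), (17) and Jensen's inequality give
$$E(|\xi_k-x|\mid\mathcal H_k)\le2^{-k}+E(|\zeta_k|\mid\mathcal H_k)+E(|f_k-x|\mid\mathcal H_k).$$
By (18) and (A), almost surely for all rational $x$,
$$\limsup_n\frac1n\sum_{k=1}^n\min(|\xi_k-x|,1)\le|\bar b-x|.$$
Letting $x\to\bar b$, we find that the averages of $\min(|\xi_k-\bar b|,1)$ tend to zero. Hence the median of $\xi_1,\dots,\xi_n$ tends to $\bar b$. The $\lambda_k$ are finite and increase to infinity, so $R_t\to\bar b$ almost surely.

The map $(u,\omega)\mapsto(u,T_{-u}\omega)$ preserves $du\times P$. By Fubini's theorem, for almost every $\omega$ we have $R_{t-1}(u,T_{-u}\omega)\to b(\omega)$ for almost every $u$. The medians over $u$ have the same limit. The proof of Theorem 2.2 is complete. □

### A construction for the counterexamples

As in Bailey's argument [3], we let the estimator converge for one law and then change the law in a way it cannot yet see.

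Let $\theta$ be uniform on $(0,1)$. Call $[j-\theta,j+1-\theta)$ the $j$th *cycle*, and say that its point $j-\theta+s$ has *age* $s$. The path in cycle $j$ will be generated from column $j$ of an array of bits $\beta_{i,j}$ ($i\ge1$, $j\in\mathbb Z$), and possibly from noise that is i.i.d. over the cycles. The phase $\theta$, the noise and the rows are independent. Initially each row is i.i.d.

To *freeze* a row with period $p$ is to replace it by the random $p$-periodic sequence having the same law on $p$ consecutive indices. The resulting law on $\Omega$ is still stationary. Freezing with periods greater than $n$ does not change the joint law of $\theta$ and of the columns and increments in $n+1$ consecutive cycles. In particular, it cannot be seen on $[0,n]$ or on $[-n,0]$. On the other hand, in each example the past will reveal $\theta$ and the columns of all completed cycles. The infinite past thus determines every frozen row.

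These laws need not be ergodic, so we record how to pass to ergodic ones. Condition on the closure of the orbit of the frozen rows under the shift in $j$. The conditional law is a factor of the unit suspension of the product of a minimal group rotation and a Bernoulli shift, and is therefore ergodic. The condition is a function of the remote past, so the compensator is unchanged for almost every conditional law. Consistency in probability for the ergodic laws then passes to their mixture by bounded convergence. Conversely, almost sure divergence and finiteness of a moment pass from the mixture to almost every conditional law. We may therefore work with the mixtures.

### Proof of Theorem 2.3

Use fair bits. In cycle $j$ put one point at age $0$ and one at age
$$x_j=\tfrac14+\tfrac14\sum_{i\ge1}2^{-i}\beta_{i,j}.$$
The points of age $0$ are those preceded by a gap longer than $1/2$. So the past reveals $\theta$ and the completed columns, almost surely.

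Let $P_k$ be the law when rows $1,\dots,k$ are frozen. The points of age $0$ are predictable, and each contributes $1$ to $A$. Given the past at the start of cycle $j$, the age $x_j$ is uniform on a known interval $[\alpha,\alpha+\ell]$. The second point therefore contributes
$$\mathcal E_j=-\log\bigl(1-(x_j-\alpha)/\ell\bigr),$$
a standard exponential variable independent of $\theta$. On $\{\theta>1/2\}$ we have $A_{j+1}-A_j=1+\mathcal E_{j+1}$.

Suppose that the $\Phi_j$ exist. Freeze row $1$ with any period. Having defined $P_k$, choose $n_k$ larger than all earlier choices so that the expected average error at $n=n_k$ is at most $1/k$ under $P_k$. Then freeze row $k+1$ with period $n_k+1$. By the triangle inequality, under $P_k$,
$$E\Bigl(\frac1{n_k}\sum_{j<n_k}\min(|\Phi_j-2|,1)\,I\{\theta>\tfrac12\}\Bigr)\ge\tfrac12E\min(|\mathcal E_0-1|,1)-\frac1k.$$

The same inequality holds under the law $P_\infty$ with all rows frozen. But under $P_\infty$ the past determines the whole path, so $A=Y$ and $A_{j+1}-A_j=2$ on $\{\theta>1/2\}$. This contradicts consistency under $P_\infty$. □

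### Proof of Theorem 2.4

Choose $\varepsilon_m\le2^{-m}$ with $0<\varepsilon_{m+1}\le\varepsilon_m/2$, so small that the numbers $\alpha_m=4m/\varepsilon_m$ satisfy $\sum_m\varepsilon_m\phi(2\alpha_m)<\infty$. Let $P(\beta_{m,j}=1)=\varepsilon_m$. Almost surely every column has finitely many ones. Since $\alpha_1+\dots+\alpha_m\le2\alpha_m$, the variable $\Xi=\sum_m\alpha_m\beta_{m,0}$ satisfies $E\phi(\Xi)<\infty$. Its law is not affected by freezing. Put
$$\kappa_m=2^{-m}+P(\Xi>m),$$
so that $\kappa_m\to0$.

Let $dY=h_t\,dt+dW$, where $W$ is an independent Brownian motion and
$$h_{j-\theta+s}=\sum_m\beta_{m,j}f_m(s),\qquad0\le s<1.$$
The deterministic functions $f_m$ are initially zero and will be defined in stages. The second coordinate of $Z$ is constant within cycles and jumps by $1+\sum_m3^{-m}\beta_{m,j}$ at the end of cycle $j$.

Choose $N_m$ so large that
$$P\bigl(\exp(\alpha_mW_s-\alpha_m^2s/2)<\tfrac12\bigr)\le2^{-m}\quad\text{for all }0\le s\le1/N_m.$$
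Divide $[0,1)$ into equal intervals $J_{m,1},\dots,J_{m,N_m}$, numbered *from right to left*. We run through the stages $(m,i)$ in lexicographic order. At stage $(m,i)$ we set $f_m=\alpha_mr_\ell$ on $J_{m,i}$, where $r_\ell$ is the $\ell$th Rademacher function of that interval and $\ell$ is chosen below. Call the resulting law $P_{m,i}$. After stage $(m,N_m)$ we freeze row $m$.

Under $P_{m,i}$ the drift $b=E(h_0\mid\mathcal B_0)$ is bounded, and $M$ is a Brownian motion by the innovations theorem. The rows below $m$ are frozen, so Bayes' formula gives
$$b=\sum_{m'<m}\beta_{m',0}f_{m'}(\theta)+f_m(\theta)\,\frac{\varepsilon_mL}{1-\varepsilon_m+\varepsilon_mL},$$
where the likelihood ratio $L$ for $\beta_{m,0}$ satisfies
$$\log L=\int_0^\theta f_m(s)\,dW_{s-\theta}+\bigl(\beta_{m,0}-\tfrac12\bigr)\int_0^\theta f_m(s)^2\,ds.$$

At this stage $f_m$ vanishes to the left of $J_{m,i}$. Given $\theta\in J_{m,i}$, we therefore have $L\ge1/2$ with probability at least $1-2^{-m}$. In that case the last term in the formula for $b$ has modulus at least $\alpha_m\varepsilon_m/2=2m$. The sum before it has modulus at most $\Xi$. Hence
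$$P_{m,i}(\theta\in J_{m,i},\ |b|<m)\le\kappa_m/N_m.$$
By consistency we can choose $n=n(m,i)$, larger than all earlier choices, such that under $P_{m,i}$

$$P\bigl(\theta\in J_{m,i},\ |\Phi_{n(m,i)}|<m-1\bigr)<2\kappa_m/N_m.\tag{19}$$

Every later step can be made to preserve the finitely many inequalities (19) already obtained. Let $n$ be the largest window length used so far. For a freezing step it suffices to take a period greater than $n$.

For a step which inserts $r_\ell$, consider the cycles $-n,\dots,0$ and condition on $\theta$ and the bits. By the Cameron–Martin formula, the new law has density
$$\Lambda_\ell=\exp\Bigl(\int k_\ell\,dW-\tfrac12\int k_\ell^2\,dt\Bigr)$$
with respect to the old one, where $k_\ell$ is the added signal on those cycles. The functions $k_\ell$ are orthogonal, and their $L^2$ norms have a nonrandom bound. So the $\Lambda_\ell$ are conditionally independent with mean one, and $(\Lambda_\ell-1)_\ell$ is a bounded orthogonal sequence in $L^2$. By Bessel's inequality, the change in the probability of any fixed event tends to zero as $\ell\to\infty$. We choose $\ell$ large enough.

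Let $P_\infty$ be the law with all $f_m$ completed and all rows frozen. Fix $(m,i)$ and let $m'\ge m$. Under $P_\infty$ and $P_{m',N_{m'}}$, the probabilities in (19) differ by at most
$$(n(m,i)+1)\sum_{m''>m'}\varepsilon_{m''},$$
because the paths can be coupled to agree unless a bit in a later row equals one in the cycles concerned. So (19), with a weak inequality, holds under $P_\infty$. Summing over $i$ gives
$$P_\infty\bigl(\sup_n|\Phi_n|<m-1\bigr)\le2\kappa_m\to0.$$
Thus $\limsup_n|\Phi_n|=\infty$ almost surely.

Under $P_\infty$ the signal $h$ is locally bounded and is determined by the past. Hence $M=W$, $b=h_0$ and $E\phi(|b|)\le E\phi(\Xi)<\infty$. □

### Proof of Theorem 2.5

We use fair bits and a nesting device in the spirit of Dubins and Pitman [10]. Given $\theta$ and the bits, $Y$ will be a Poisson process. We describe one cycle. Its bits are divided into consecutive finite groups $m=1,2,\dots$, and group $m$ governs the ages in $[1-2^{1-m},1-2^{-m})$.

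Fix $m$. Put $L=m2^{m+1}$, and let $N\ge2^L$ be a large integer. Each word $v$ of length less than $N$ over $\{0,\dots,L\}$ owns $L$ bits $\beta(v,1),\dots,\beta(v,L)$. Let $\gamma(v)$ be the length of their initial run of ones. Let $v_0$ be the empty word, and obtain $v_{i+1}$ by appending $\gamma(v_i)$ to $v_i$.

The variables $\gamma(v_i)$, $i<N$, are i.i.d., with $E2^{\gamma(v_i)}=L/2+1$. So we may choose $N$ such that

$$P\Bigl(\frac{2^{-m}}N\sum_{i<N}2^{\gamma(v_i)}\ge m\Bigr)\ge1-2^{-m}.\tag{20}$$

Divide the ages of the group into $N$ equal slots, numbered $0,\dots,N-1$. Slot $i$ is *active* if $\gamma(v_i)=L$. An active slot has constant Poisson intensity with total mass $\mu=2^{L-m}/N\le1$, and an inactive slot has no points. The expected number of points in the group is $2^{-m}$, so all the laws below have an integrable intensity.

At the end of slot $i$, the second coordinate of $Z$ announces $\gamma(v_i)$ by a jump of size $2^{-m}(\gamma(v_i)+1)/(N(L+1))$. At the end of the cycle it announces the whole column, by a jump of size at least one as in the preceding proof.

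The bits of the group are assigned to rows in the order $O(v_0)$. Here $O(v)$ is the empty list when $v$ has length $N$, and otherwise
$$O(v)=O(v0),\ \beta(v,1),\ O(v1),\ \dots,\ \beta(v,L),\ O(vL).$$

Let $P_k$ be the law with rows $1,\dots,k$ frozen. Under $P_k$, the increment of the compensator over cycle $-1$ is a function $C_k$ of that cycle's bits and points. This function does not depend on the periods.

Suppose that exactly the first $c$ bits of $v_i$ lie in frozen rows and that they all equal one. Then at the start of slot $i$ the conditional probability that the slot is active is $2^{c-L}$. By Bayes' formula it stays at least $e^{-\mu}2^{c-L}$ during the slot. The slot therefore contributes at least $\mu2^{c-L}/e$ to $C_k$.

Now cut the list $O(v_0)$ at the position of the empty list $O(v_N)$. For every $i<N$, the part before the cut contains exactly the first $\gamma(v_i)$ bits of $v_i$. Thus for some random $k$,
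$$C_k\ge\frac{2^{-m}}{eN}\sum_{i<N}2^{\gamma(v_i)}.$$
Each $C_k$ is finite, so (20) shows that $\limsup_kC_k=\infty$ almost surely.

Cycle $-1$ lies in $[-2,0]$. Starting with $k=0$, consistency lets us choose increasing $n_k\ge2$ with
$$P_k(\Phi_{n_k}<C_k-1)\le2^{-k},$$
after which we freeze row $k+1$ with period $n_k+1$. The same bounds hold under the law $P_\infty$ with all rows frozen. By the Borel–Cantelli lemma, $\limsup_n\Phi_n=\infty$ almost surely under $P_\infty$. □

## 4. APPENDIX

**Proposition 4.1.** Let $P\in\mathcal S_{ac}$. There is a real $\mathcal B_0$-measurable variable $b$ such that almost surely $A_t=\int_0^tb\circ T_s\,ds$ for all $t\ge0$.

Suppose also that $E(b^+)<\infty$ or $E(b^-)<\infty$. Let $v\ge0$, and let $\rho\ge v$ be a bounded stopping time such that $|Y_t-Y_v|\le C$ on $[v,\rho]$ for a constant $C$. Then
$$E\int_v^\rho|b_s|\,ds<\infty,\qquad E(Y_\rho-Y_v\mid\mathcal F_v)=E\Bigl(\int_v^\rho b_s\,ds\Bigm|\mathcal F_v\Bigr).$$

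*Proof.* Since $A$ is continuous and adapted, $A_{1/n}\circ T_{-1/n}$ has a $\mathcal B_0$-measurable version. Let $b=\limsup_nnA_{1/n}\circ T_{-1/n}$ where this is finite, and $b=0$ elsewhere. For each $s>0$, almost surely $b\circ T_s$ equals $\limsup_nn(A_s-A_{s-1/n})$ whenever the latter is finite. The theorems of Fubini and Lebesgue give the first assertion.

Suppose that $E(b^-)<\infty$; the other case is symmetric. Take stopping times $\sigma_n\ge v$ increasing to infinity such that $M-M_v$ is bounded on $[v,\sigma_n]$. Optional stopping gives
$$E\int_v^{\min(\rho,\sigma_n)}b_s^+\,ds\le C+E\int_v^\rho b_s^-\,ds<\infty.$$
Monotone convergence yields the integrability. On $[v,\rho]$ the local martingale $M-M_v$ is then dominated by the integrable variable $C+\int_v^\rho|b_s|\,ds$. It is therefore a martingale there, and the last formula follows. □

**Proposition 4.2.** Let $X_t$, $0\le t\le1$, be continuous and adapted, with $X_0=0$. Then some sequence of templates converges to $X$ uniformly on $[0,1]$, in probability. If $P\in\mathcal S_{ac}$, then $\int_0^1|g(t)-b_t|\,dt\to0$ in probability along some sequence of templates $g$.

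*Proof.* As $m\to\infty$, the piecewise linear process with value $X_{(i-2)^+/m}$ at $i/m$ converges uniformly to $X$. For $i\ge1$ this value is almost surely equal to a $\mathcal B_{(i-1)/m}$-measurable variable. Since $\mathcal B_{(i-1)/m}=\sigma(\mathcal A_{(i-1)/m})$, it is a limit in probability of rational valued simple functions over $\mathcal A_{(i-1)/m}$. This proves the first assertion.

For the second, apply the first to the processes $n(A_t-A_{(t-1/n)^+})$. These converge to $b_t$ in $L^1[0,1]$ for almost every path. □

**Proposition 4.3.** Let $P\in\mathcal S_c$ and $E[Y]_1<\infty$. There is an integrable variable $\nu\ge0$ such that, in every block $j$,
$$\sum_l|y_l-\bar y_l|\le V+2\nu\circ T_j\quad\text{almost surely,}$$
where $V$ is the total variation of $A$ in that block.

*Proof.* Put $\sigma_0=0$ and $\sigma_{k+1}=\inf\{t>\sigma_k:|M_t-M_{\sigma_k}|>1\}$. Let $\nu$ be the number of these times in $(0,1]$. Between consecutive times $M$ changes by at least $1$ and at most $2$ in modulus. Orthogonality of martingale increments gives $E\nu\le E(M_1^2)=E[Y]_1$.

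If $(s,t]\subset(0,1]$ contains $r$ of these times, then $|M_t-M_s|\le2+2r$. Hence
$$(|Y_t-Y_s|-2)^+\le|A_t-A_s|+2r.$$
Apply this to the path shifted by $T_j$ and sum over the cells. □
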